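# Corridor width decides whether locally random quantum circuits are trainable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact formulas for the gradient variance of a parameterized quantum circuit usually require the whole circuit to approximate a 2-design. We characterize the variance at every depth and for every connectivity, assuming only that the individual gates are independent 2-designs. The deciding quantity is the width of a *corridor*, a set of gates that links the input, the differentiated gate and the measurement. For an arbitrary input state and an arbitrary bounded observable, we define a number $\Lambda$ from corridor widths and Pauli coefficients, and prove that the normalized variance lies between $\Lambda$ and $\Lambda^{1/9}$. This gives a necessary and sufficient condition for a barren plateau. We then classify the complexity of approximating the variance of product observables on a computational basis input. If no single-qubit factor has positive determinant, a classical algorithm reaches relative error $\varepsilon$ in time polynomial in the circuit size and $1/\varepsilon$, although the variance is exponentially small. The same algorithm approximates the collision probability of any architecture. In every other nontrivial case, approximation within a factor $2^{cn}$ is NP-hard for some $c>0$, even with two-qubit gates.

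## 1 Introduction

A variational quantum algorithm adjusts the gates of a circuit to minimize a measured cost. Gradient-based training stalls on a barren plateau, where the derivatives at a random starting point have variance exponentially small in the number $n$ of qubits [2]. One would therefore like to read the size of this variance from the circuit, the state and the observable before training begins.

For circuits deep enough to approximate the Haar measure on their dynamical Lie group, representation theory gives the variance [3, 4]. Xie, Szpankowski and Grama [1] treat arbitrary states and observables in this regime by decomposing the tensor square of the Hilbert space. At other depths they estimate the variance to additive error by running the circuit. They leave two questions open. Are there upper and lower bounds close to the true variance outside the 2-design regime? Can such bounds be evaluated efficiently, so that exponentially small variances are also resolved?

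We answer both questions for circuits of independent local 2-designs, the standard model of finite-depth trainability. Much is known in this model for alternating layers [5], convolutional networks [7] and isometric tensor networks [8]. For a general architecture, the known bounds do not match:

- Lower bounds use the light cone [6], the gates touching the observable [9], or the length of a family of paths [10].
- Napp's general upper bound [9, Eq. (6)] has a prefactor $(4/3)^n$. For a local observable it is informative only after $\Omega(n)$ connected layers.
- Napp [9] also gives a classical Monte Carlo estimator, whose guarantee is additive.

For Clifford and Pauli-rotation circuits, Letcher, Woerner and Zoufal [11] give two-sided bounds. These are themselves averages over a circuit ensemble, and sampling estimates them to additive error.

Our first result is that one geometric quantity determines the variance up to a fixed power (Theorem 2.1). The width of a set of gates is the number of wires entering it, however many gates it contains. A parameter is trainable exactly when an inverse-polynomial amount of Pauli weight of the state and the observable is linked through its gate by corridors of logarithmic width. The constants do not depend on the depth, the connectivity or the gate sizes.

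Our second result determines when much closer bounds can be computed (Theorem 2.2). For a product observable $\bigotimes_iM_i$, the answer depends on the overlap of $M_i^{\otimes2}$ with the alternating square of a qubit, which is $\det M_i$. If all these overlaps are nonpositive, the variance has a fully polynomial randomized approximation scheme (FPRAS). If a positive overlap is allowed, even an exponentially crude approximation is NP-hard. Second moments of random circuits have been computed by tensor networks and other numerical methods [19, 22, 23]. We know of no earlier polynomial-time algorithm with a relative-error guarantee on arbitrary architectures.

Several ingredients come from earlier work. The Pauli expansion of second moments is standard [13]. The biased walk and its decay at domain walls are due to Dalzell, Hunter-Jones and Brandão [14], and Napp [9] applied them to barren plateaus. We couple the two descriptions by a graphical construction in the sense of Harris [15]. Angrisani et al. [12] obtain a decay $(2/3)^k$ in the *weight* $k$ of a Pauli path, whereas Lemma 2.1 gives that decay in its *width*. Minimum cuts are known to govern entanglement in random networks of large local dimension [16, 17]. Our algorithm labels wires as symmetric or alternating, as in [18, 19], and its mixing proof follows Jerrum and Sinclair [20] and McQuillan [21].

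Section 2.1 fixes the model, Section 2.2 states the bounds, and Section 2.3 turns them into trainability criteria. Section 2.4 gives the algorithm and the classification. Section 3 discusses limitations, and the Methods contain the proofs.

## 2 Results

### 2.1 Preliminary

An *architecture* is a sequence of $N$ gates on $n$ qubits. Gate $v$ acts on an arbitrary set of $k_v\ge1$ qubits, and every qubit meets at least one gate. The gates cut the qubit lines into *wires*, directed forward in time. The first wire of a qubit is an *input wire*, the last is an *output wire*, and the others are *internal*.

The gates are drawn independently, each from a unitary 2-design on its qubits. Haar-random and uniformly random Clifford gates are examples. The differentiated gate $g$ is $V_-e^{\theta H}V_+$, where $V_\pm$ are independent 2-designs on its qubits and $H\neq0$ is traceless and anti-Hermitian. Let $U$ be the whole circuit and $C=\operatorname{tr}(\mathcal MU\rho U^\dagger)$ the cost. The derivative $\partial_\theta C$ has mean zero, and we study

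$$
\mathsf V=\frac{\operatorname{Var}[\partial_\theta C]}{\gamma},\qquad \gamma=\frac{2d\,\operatorname{tr}(H^\dagger H)}{d^2-1},\qquad d=2^{k_g}.
$$

For a Pauli rotation, $1/2<\gamma\le2/3$. We call the parameter *trainable* if $\mathsf V\ge1/\mathrm{poly}(n)$, and say that it has a *barren plateau* if $\mathsf V\le2^{-\Omega(n)}$.

We expand in Pauli strings,

$$
\mathcal M=\sum_Pm_PP,\qquad \rho=2^{-n}\sum_Qr_QQ .
$$

We regard the support of $P$ as a set $A_P$ of output wires, and the support of $Q$ as a set $B_Q$ of input wires. Finally, put $a_k=4^k-1$. Since $4\le a_{j+1}/a_j\le5$ for $j\ge1$,

$$
5^{-(k-j)}\le a_j/a_k\le4^{-(k-j)}\qquad(1\le j\le k). \tag{1}
$$

### 2.2 Variance bounds from corridors

A *history* is a set $F$ of wires such that each gate has an incoming wire in $F$ if and only if it has an outgoing wire in $F$. The gates that have such wires are *active*. If the input wires of $F$ form the set $B$ and its output wires form the set $A$, we say that $F$ goes from $B$ to $A$ and put

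$$
\operatorname{wt}(F)=3^{|F|-|A|-|B|}\prod_{v\text{ active}}a_{k_v}^{-1}.
$$

Let $t_g(A,B)$ be the total weight of the histories from $B$ to $A$ in which $g$ is active. In this notation the standard second-moment expansion reads as follows.

**Proposition 2.1 (Exact variance).** $\displaystyle \mathsf V=\sum_{P,Q}m_P^2\,r_Q^2\,t_g(A_P,B_Q)$.

The number of histories can grow exponentially with the number of gates. We replace their sum by a single extremal quantity.

**Definition 2.1 (Corridor and width).** The *width* $w(R)$ of a set $R$ of gates is the number of wires that enter a gate of $R$ and do not come from a gate of $R$. The set $R$ is a *corridor* for $(A,g,B)$ if the gate $g$ and each wire of $A\cup B$ lie on some directed path from $B$ to $A$ that uses only gates of $R$. The paths may differ from one another. We write $\kappa_g(A,B)$ for the least width of a corridor, with value $\infty$ if none exists.

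Every gate has equally many incoming and outgoing wires, so $w(R)$ also counts the wires leaving $R$. The active gates of any history counted by $t_g(A,B)$ form a corridor. Hence terms with $\kappa_g=\infty$ have $t_g=0$, and we omit them from all sums.

**Lemma 2.1 (Upper bound).** For every state $\rho$ and every set $A$ of output wires,

$$
\sum_Qr_Q^2\,t_g(A,B_Q)\,(3/2)^{\kappa_g(A,B_Q)}\le1 .
$$

**Lemma 2.2 (Lower bound).** For all $A$ and $B$, we have $t_g(A,B)\ge25^{-\kappa_g(A,B)}$.

Together the two lemmas give our main bound.

**Theorem 2.1 (Width law).** For every architecture, every gate $g$, every state $\rho$ and every observable with $\|\mathcal M\|_\infty\le1$,

$$
\Lambda\le\mathsf V\le\Lambda^{1/9},\qquad\text{where}\qquad \Lambda=\sum_{P,Q}m_P^2\,r_Q^2\,25^{-\kappa_g(A_P,B_Q)} .
$$

If $\rho$ is a pure product state and $\mathcal M$ is a Pauli string with support $A$, then

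$$
25^{-\kappa^*}\le\mathsf V\le(2/3)^{\kappa^*},\qquad\text{where}\qquad\kappa^*=\min_B\kappa_g(A,B). \tag{2}
$$

The same bounds hold for $\operatorname{Var}[C]$ with $\min_g\kappa_g$ in place of $\kappa_g$.

### 2.3 Trainability criteria and representative regimes

Let $W(s)$ be the sum of $m_P^2r_Q^2$ over the pairs with $\kappa_g(A_P,B_Q)\le s$.

**Corollary 2.1 (Necessary and sufficient conditions).** If $\|\mathcal M\|_\infty\le1$, then for all $s\ge0$,

$$
25^{-s}\,W(s)\le\mathsf V\le W(s)+(2/3)^{s}. \tag{3}
$$

Consequently, for a family of circuits:

1. The parameter is trainable if and only if $W(c\log n)\ge1/\mathrm{poly}(n)$ for some constant $c$.
2. It has a barren plateau if and only if $W(cn)\le2^{-\Omega(n)}$ for some constant $c>0$.

Three familiar causes of barren plateaus are ways of making all relevant corridors wide.

**Global observables.** Every wire of $A$ leaves the corridor, so $\kappa_g(A,B)\ge|A|$. A Pauli term of weight $k$ therefore contributes at most $m_P^2(2/3)^k$. This is the cost-dependent plateau of [5, 9].

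**Entangled inputs.** Similarly, $\kappa_g(A,B)\ge|B|$. If all $s$-qubit marginals of $\rho$ are maximally mixed, then $W(s)=0$ and $\mathsf V\le(2/3)^s$ for every circuit. This is a form of the entanglement-induced plateau [26].

**Depth.** Call a block of consecutive gates *connected* if, for every nontrivial bipartition of the qubits, some gate of the block acts on both sides.

**Corollary 2.2.** If the architecture contains $L$ disjoint connected blocks, then $\mathsf V\le(2/3)^{\min(n,L/2)}$ for every gate, every state and every observable with $\|\mathcal M\|_\infty\le1$.

Thus $\omega(\log n)$ connected blocks exclude trainability on any architecture, with no exponential prefactor.

**Trainable circuits.** The gates along a path of length $\ell$ in a circuit of two-qubit gates have width at most $\ell+1$. Equation (2) therefore explains why short paths give trainability, as found in [7, 10]. A narrow corridor may also be arbitrarily deep, because wires between its own gates are not counted. By (2), for a pure product input and a Pauli observable, a narrow corridor is the only source of trainability.

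### 2.4 Algorithms

Fix a finite set $\mathcal F$ of Hermitian $2\times2$ matrices with entries in $\mathbb Q(i)$, not all multiples of the identity. The problem $\mathrm{VAR}(\mathcal F)$ takes an architecture, a gate $g$ and matrices $M_1,\dots,M_n\in\mathcal F$. It asks for $\mathsf V$ with $\rho=|0^n\rangle\langle0^n|$ and $\mathcal M=\bigotimes_iM_i$.

**Theorem 2.2 (Dichotomy).**

1. Suppose that $\det M\le0$ for every $M\in\mathcal F$. Then a classical randomized algorithm returns $\mathsf V$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in $n$, $N$, $1/\varepsilon$ and $\log(1/\delta)$. The same holds for $\mathbb E[C^2]$.
2. Otherwise there is a constant $c>0$ for which approximating $\mathrm{VAR}(\mathcal F)$ within a factor $2^{cn}$ is NP-hard. This remains true when every gate acts on at most two qubits.

Part 1 includes the fidelity $|0^n\rangle\langle0^n|$ and the parity $Z^{\otimes n}$. Both have $\mathsf V\le(2/3)^n$ by Lemma 2.1, so an estimate with inverse-polynomial additive error says nothing about their size.

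Part 2 includes $\mathcal F=\{I,Z\}$, where the hard instances measure $Z$ on one qubit. Unless $\mathrm P=\mathrm{NP}$, there are thus no polynomial-time computable upper and lower bounds on the variance that always agree within a factor $2^{cn}$. The hard instances have exponentially small variance, which is consistent with the additive estimators of [1, 9, 11].

#### 2.4.1 A positive expansion in the tensor square

For a set $D$ of gates, define

$$
Z_D=\sum_{P,Q}m_P^2\,r_Q^2\sum_{\substack{F\text{ from }B_Q\text{ to }A_P\\ \text{all gates of }D\text{ active}}}\operatorname{wt}(F). \tag{4}
$$

Then $Z_{\{g\}}=\mathsf V$ and $Z_\emptyset=\mathbb E[C^2]$ (Section 4.1). Enlarging $D$ only removes nonnegative terms, so

$$
Z_{D'}\le Z_D\qquad\text{whenever }D\subseteq D'. \tag{5}
$$

We now expand the same numbers in a different basis. We may assume that no $M_i$ is zero. A *labelling* $x$ gives each wire the label $0$ (symmetric) or $1$ (alternating), with $0$ on all input wires. Let $b_v$ and $b_v'$ be the parities of the labels entering and leaving gate $v$. Put

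$$
d_{v,b}=\frac{4^{k_v}+(-1)^b2^{k_v}}2,\qquad \alpha_i=\frac{(\operatorname{tr}M_i)^2+\operatorname{tr}M_i^2}6,\qquad c_0=\prod_v3^{k_v}\prod_i\alpha_i .
$$

Give each internal wire the weight $\lambda_e=1/3$, and give the output wire of qubit $i$ the weight $\lambda_e=|\det M_i|/(3\alpha_i)$. Products over $e$ run over internal and output wires, with $0^0=1$.

**Proposition 2.2 (Positive expansion).** If $\det M_i\le0$ for all $i$, then for every $D$,

$$
Z_D=c_0\sum_{x:\ b_v=b'_v\text{ for all }v\notin D}\ \prod_e\lambda_e^{x_e}\ \prod_v\frac1{d_{v,b_v'}}\ \prod_{v\in D}\frac{d_{v,1-b_v}}{4^{k_v}} . \tag{6}
$$

The algorithm uses both expansions. Equation (6) is a nonnegative sum with parity constraints, which can be sampled once violations are allowed at a small weight $\mu$. Equation (5) shows that allowing them barely changes the sum.

#### 2.4.2 Variance estimation algorithm

Take $D=\{g\}$ to estimate $\mathsf V$, or $D=\emptyset$ to estimate $\mathbb E[C^2]$. Number the gates $1,\dots,N$, and let $0<\varepsilon<1$.

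> **Algorithm 1 (Relative-error estimator).**
>
> 1. Set $\mu=\varepsilon/(16N)$. Put $f_v=\mu^{|b_v-b_v'|}/d_{v,b_v'}$ for $v\notin D$, and $f_v=d_{v,1-b_v}/(4^{k_v}d_{v,b_v'})$ for $v\in D$.
> 2. For $s=1,\dots,N$, sample labellings with probability proportional to $\prod_e\lambda_e^{x_e}\prod_{v<s}f_v$. Use the lazy Metropolis chain that flips one uniformly chosen wire with $\lambda_e>0$. Let $\hat f_s$ be the sample mean of $f_s$.
> 3. Return $c_0\prod_e(1+\lambda_e)\prod_s\hat f_s$.

Section 4.5 shows that polynomially many steps and samples suffice. The case $D=\emptyset$ covers two standard measures of how random a circuit is.

**Corollary 2.3.** For arbitrary architectures there is an FPRAS for the collision probability $\mathbb E\sum_z|\langle z|U|0^n\rangle|^4$. There is also one for the state frame potential $\mathbb E|\langle0^n|U'^\dagger U|0^n\rangle|^4$, where $U'$ is an independent copy of $U$.

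*Proof.* Take $M_i=|0\rangle\langle0|$. By (6), every string $z$ contributes equally, so the first quantity is $2^nZ_\emptyset$. The second is $Z_\emptyset$ for the architecture followed by its mirror image. ∎

## 3 Discussion

For circuits of local 2-designs, the two questions of [1] have different answers. Bounds that are tight up to a fixed power exist at every depth, for all states and bounded observables. For product observables, bounds that are tight up to a constant factor can be computed efficiently exactly on one side of $\det M=0$, unless $\mathrm{NP}=\mathrm{RP}$.

The assumption on the gates is the main limitation. Our results do not cover a fixed entangler such as CZ between random single-qubit rotations, shared parameters, or gates restricted by a symmetry. For CZ the process on Pauli supports is not monotone, and the couplings used below are unavailable. Whether a width law or an FPRAS holds there remains open.

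The constants $25$, $2/3$ and $1/9$ are not claimed to be optimal. Theorem 2.1 is a structural statement: $\Lambda$ may have exponentially many terms, and we do not know whether $\kappa^*$ can be approximated within a constant factor in polynomial time. Finally, all our results concern random initialization. A large gradient there does not guarantee that training reaches a good minimum.

## 4 Methods

### 4.1 Exact variance

For a gate $v$ of dimension $d=2^{k_v}$, define maps on two copies of its qubits by

$$
\mathcal T_v(X)=\mathbb E\big[U_v^{\otimes2}X(U_v^\dagger)^{\otimes2}\big],\qquad \mathcal N_v(X)=\mathcal T_v(X)-\operatorname{tr}(X)\,I/d^2 .
$$

On Pauli strings, $\mathcal T_v$ fixes $I\otimes I$ and annihilates $P\otimes P'$ for $P\ne P'$. For $P\neq I$ it sends $P\otimes P$ to $\Xi=a_{k_v}^{-1}\sum_{S\ne I}S\otimes S$ [13]. The map $\mathcal N_v$ acts in the same way, except that it annihilates $I\otimes I$.

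Averaging one copy over $V_+$ leaves an operator that acts as the identity on the qubits of $g$. It commutes with $H$, so $\mathbb E[\partial_\theta C]=0$.

In the second moment of the derivative, gate $g$ contributes the map $\mathcal T_g\circ(\mathrm{ad}_H\otimes\mathrm{ad}_H)\circ\mathcal T_g$. This annihilates $I\otimes I$. Each $[H,S]$ is Hermitian and traceless, so $\mathcal T_g([H,S]^{\otimes2})=d^{-1}\operatorname{tr}([H,S]^2)\,\Xi$. Since $\sum_SSHS=0$, we also have $\sum_S\operatorname{tr}([H,S]^2)=2d^2\operatorname{tr}(H^\dagger H)$. The map contributed by $g$ is therefore $\gamma\mathcal N_g$.

Let $\Phi_D$ be the composition, in circuit order, of $\mathcal N_v$ for $v\in D$ and $\mathcal T_v$ for $v\notin D$. We claim that

$$
Z_D=\operatorname{tr}\big(\mathcal M^{\otimes2}\,\Phi_D(\rho^{\otimes2})\big). \tag{7}
$$

A term $Q\otimes Q'$ with $Q\ne Q'$ is annihilated by the first gate that meets a qubit on which the strings differ. Each surviving term assigns a Pauli matrix to every wire. Its non-identity wires form a history in which all gates of $D$ are active. Each active gate contributes $1/a_{k_v}$, and each internal wire of the history can carry any of three matrices. This proves (7). The choices $D=\{g\}$ and $D=\emptyset$ give Proposition 2.1 and $Z_\emptyset=\mathbb E[C^2]$. ∎

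**Selections.** A *selection* from $k$ wires is a random nonempty subset $J$ of them, chosen with probability $3^{|J|}/a_k$. It lies inside a prescribed set of $j$ wires with probability $a_j/a_k$.

In the *forward experiment*, every gate independently makes a selection from its outgoing wires. We start from a set $B$ of input wires and, at each gate reached, continue along its selected wires. The wires reached form a history $F^+(B)$. Every non-input wire of this history is selected by exactly one active gate. Hence, for each history $F$ with input set $B$,

$$
\Pr[F^+(B)=F]=3^{|F|-|B|}\prod_{v\text{ active}}a_{k_v}^{-1}. \tag{8}
$$

The *backward experiment* selects from incoming wires and starts from a set $A$ of output wires. It gives a history $F^-(A)$ that satisfies (8) with $A$ in place of $B$. Therefore

$$
\begin{aligned}
t_g(A,B)&=3^{-|A|}\Pr[F^+(B)\text{ has output set }A\text{ and activates }g]\\
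&=3^{-|B|}\Pr[F^-(A)\text{ has input set }B\text{ and activates }g].
\end{aligned} \tag{9}
$$

In particular, $t_g\le1$.

### 4.2 Upper bound

*Proof of Lemma 2.1.* Fix $A$ and use one forward experiment for all sets $B$. Mark wires and gates in reverse time order:

- An output wire is marked if it belongs to $A$.
- A gate is marked if all its selected wires are marked.
- Any other wire is marked if the gate it enters is marked.

Let $R$ be the set of marked gates and $Y$ the set of marked input wires. Let $u$ be the number of unmarked wires coming out of marked gates. A marked wire that leaves $R$ belongs to $A$, so $w(R)\le|A|+u$.

Suppose that $F^+(B)$ has output set $A$ and activates $g$. By backward induction, all its wires and active gates are marked. Thus $B\subseteq Y$, and $R$ is a corridor for $(A,g,B)$. In particular, $\kappa_g(A,B)\le|A|+u$.

The reduced state $\rho_Y$ satisfies $\sum_{Q:B_Q\subseteq Y}r_Q^2=2^{|Y|}\operatorname{tr}\rho_Y^2\le2^{|Y|}$. By (9),

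$$
\sum_Qr_Q^2\,t_g(A,B_Q)(3/2)^{\kappa_g(A,B_Q)}\le2^{-|A|}\,\mathbb E\big[2^{|Y|}(3/2)^u\big]. \tag{10}
$$

Reveal the selections in reverse time order. Let $y$ be the number of marked wires at the current time, and let $u'$ be the part of $u$ revealed so far. We show that $2^y(3/2)^{u'}$ is a supermartingale.

Suppose that the next gate has $k$ outgoing wires, of which $j$ are marked, and put $h=k-j$. The gate is marked with probability $p=a_j/a_k$, and then both $y$ and $u'$ increase by $h$. Otherwise $y$ decreases by $j$. The expected multiplier is

$$
\phi=p\,3^h+(1-p)\,2^{-j}.
$$

There are three cases.

- If $j=0$ or $h=0$, then $\phi=1$.
- If $j\ge2$ and $h\ge1$, then (1) gives $\phi\le(3/4)^h+1/4\le1$.
- If $j=1$ and $h\ge1$, then $\phi\le1$ is equivalent to $6\cdot3^h\le4^{h+1}+2$. This is an equality for $h=1$. For $h\ge2$ it follows from $(4/3)^h\ge3/2$.

The supermartingale starts at $2^{|A|}$, so the right side of (10) is at most $1$. ∎

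### 4.3 Lower bound

*Proof of Lemma 2.2.* Let $R$ be a corridor of minimum width $w=\kappa_g(A,B)<\infty$. Both $A$ and $B$ are then nonempty.

**Step 1: trimming.** Let $R''$ consist of the gates of $R$ that cannot be reached from $B$ within $R$. No wire goes from $R\setminus R''$ to $R''$. Deleting $R''$ therefore removes $w(R'')$ entering wires. The new entering wires all leave $R''$, so there are at most $w(R'')$ of them. The width does not increase, and we still have a corridor. By the time-reversed argument, we may also delete the gates that cannot reach $A$. We may thus assume that every gate of $R$ lies on a path from $B$ to $A$ within $R$.

Call a wire *inner* if it belongs to $A\cup B$ or joins two gates of $R$. Let $i_v$ and $o_v$ count the inner wires entering and leaving $v\in R$. Both are at least $1$, and

$$
\sum_{v\in R}(k_v-i_v)=w-|B|,\qquad\sum_{v\in R}(k_v-o_v)=w-|A|. \tag{11}
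$$

**Step 2: confinement.** Run the backward experiment with each gate of $R$ selecting from its inner incoming wires only. Let $p$ be the probability that the history started at $A$ contains all of $B$ and activates $g$. Keep only histories of inner wires in the definition of $t_g$. By (1), (11) and the analogue of (8),

$$
t_g(A,B)\ge3^{-|B|}\,5^{-(w-|B|)}\,p. \tag{12}
$$

**Step 3: an auxiliary wire.** Attach an extra inner input wire $*$ to $g$. Put $i_g^*=i_g+1$, and $i_v^*=i_v$ for $v\ne g$. For $A'\subseteq A$, let $p^*(A')$ be the probability that the confined backward history started at $A'$ contains $B\cup\{*\}$. For fixed selections, the history grows with its starting set. Hence $p^*(A')\le p^*(A)$.

We also have $p^*(A)\le p$. Conditioned on being nonempty, the part of the new selection at $g$ other than $*$ has the law of the old selection. When that part is empty, replace it by an independent old selection. This couples the two experiments so that every original wire selected in the new one is selected in the old one. Reaching $*$ requires reaching $g$, so the inequality follows.

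**Step 4: time reversal.** Let $\mathcal H$ be the set of histories of inner wires whose input set is $B\cup\{*\}$. Their output sets are arbitrary subsets of $A$. The confined forward experiment started at $B\cup\{*\}$ always produces a member of $\mathcal H$, so

$$
\sum_{F\in\mathcal H}3^{|F|}\prod_{v\text{ active}}a_{o_v}^{-1}=3^{|B|+1}.
$$

We have $i_v^*\le k_v$ for $v\ne g$, and $i_g^*\le k_g+1$. By (1) and (11), replacing every $a_{o_v}$ by $a_{i_v^*}$ multiplies each term by at least $5^{-(w-|A|+1)}$. Grouping the histories by their output set now gives

$$
3^{|B|+1}5^{-(w-|A|+1)}\le\sum_{F\in\mathcal H}3^{|F|}\prod_{v\text{ active}}a_{i^*_v}^{-1}=\sum_{A'\subseteq A}3^{|A'|}p^*(A')\le4^{|A|}p .
$$

Thus $p\ge3^{|B|+1}5^{-w-1}$. By (12), $t_g(A,B)\ge3\cdot5^{|B|-1}\,25^{-w}\ge25^{-w}$. ∎

### 4.4 Trainability criteria

*Proof of Theorem 2.1.* Proposition 2.1 and Lemma 2.2 give $\mathsf V\ge\Lambda$. For each pair $(P,Q)$, abbreviate $\nu=m_P^2r_Q^2t_g(A_P,B_Q)$ and $\kappa=\kappa_g(A_P,B_Q)$. We have $\sum_Pm_P^2=2^{-n}\operatorname{tr}\mathcal M^2\le1$. Lemma 2.1 and $t_g\le1$ therefore give

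$$
\sum\nu\,(3/2)^\kappa\le1,\qquad\sum\nu\,25^{-\kappa}\le\Lambda. \tag{13}
$$

Since $(3/2)^8>25$, Hölder's inequality yields

$$
\mathsf V=\sum\nu\le\sum\nu\,25^{-\kappa/9}(3/2)^{8\kappa/9}\le\Lambda^{1/9}.
$$

A pure product state has $\sum_{Q:B_Q=B}r_Q^2=1$ for every $B$. Keeping an optimal $B$ gives the lower bound in (2), and (13) gives the upper bound.

Finally, $\mathbb E[C]=m_I$, so $\operatorname{Var}[C]$ is $Z_\emptyset$ without the empty history. The total weight of the histories from $B$ to $A$ is at most $1$ and at least $t_g(A,B)$ for each $g$. The proof of Lemma 2.1 applies to this total with $\min_g\kappa_g$, because a nonempty history activates some gate. The same calculation completes the proof. ∎

*Proof of Corollary 2.1.* The terms with $\kappa\le s$ sum to a number between $25^{-s}W(s)$ and $W(s)$. By (13), the others sum to at most $(2/3)^s$. This is (3). For the first equivalence, take $s=c\log n$ with $c$ large enough. For the second, take $s=cn$ with $c$ small enough. ∎

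*Proof of Corollary 2.2.* Take a corridor of width $w$, trimmed as in Section 4.3. By (11), at most $2w$ of its gates have a wire that is not inner. If $w<L/2$, some connected block contains none of these gates.

In that block, each gate has either only inner wires or no inner wires. The set of qubits whose current wire is inner is therefore constant, and no gate joins it to its complement. This set is nonempty, because a path from $B$ to $A$ crosses every time slice. By connectedness it contains all qubits. Each qubit then supplies a wire entering the corridor, so $w\ge n$. Hence every finite $\kappa_g$ is at least $\min(n,L/2)$, and (13) applies. ∎

### 4.5 Error and running time of the algorithm

*Proof of Proposition 2.2.* On two copies of a qubit, let $\omega_0$ and $\omega_1$ be the trace-one multiples of the projectors onto the symmetric and alternating squares. Their ranks are $3$ and $1$, and

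$$
\operatorname{tr}(M_i^{\otimes2}\omega_0)=\alpha_i>0,\qquad\operatorname{tr}(M_i^{\otimes2}\omega_1)=\det M_i\le0 .
$$

Both $\mathcal T_v$ and $\mathcal N_v$ absorb single-qubit twirls. In (7) we may therefore replace $\rho^{\otimes2}$ by $\omega_0^{\otimes n}$.

At gate $v$, the trace-one multiple of the projector onto the symmetric ($b=0$) or alternating ($b=1$) square of its whole register is

$$
\Omega_b=\frac1{d_{v,b}}\sum_{x'\in\{0,1\}^{k_v}:\ |x'|\equiv b\ (\mathrm{mod}\ 2)}3^{k_v-|x'|}\bigotimes_i\omega_{x'_i}.
$$

A product $X=\bigotimes_i\omega_{x_i}$ of parity $b$ has trace one and is supported in the same square. Hence

$$
\mathcal T_v(X)=\Omega_b,\qquad\mathcal N_v(X)=\frac{d_{v,1-b}}{4^{k_v}}\,(\Omega_b-\Omega_{1-b}).
$$

Substitution into (7) gives the terms of (6), up to sign. There is one minus sign for each gate with $b_v\ne b'_v$, and one for each output wire labelled $1$. The total parity of the labels starts at zero and changes exactly at those gates. The two counts therefore agree modulo $2$, and the signs cancel. ∎

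We use the following form of the canonical path bound [24]. Consider a lazy reversible chain with stationary law $\pi$ and transition matrix $K$. Join each ordered pair $(x,y)$ of states by a path of length at most $\ell$. Suppose that, for each transition $(z_1,z_2)$, the pairs whose paths use it satisfy $\sum\pi(x)\pi(y)\le\varrho\,\pi(z_1)K(z_1,z_2)$. Then the chain is within total variation distance $\xi$ of $\pi$ after $\lceil\varrho\ell\log(1/(\xi\pi_{\min}))\rceil$ steps.

**Lemma 4.1.** Consider labellings of $\ell\geq1$ wires with weights $\lambda_e>0$, all other wires being fixed to $0$. Let $\pi(x)\propto\prod_e\lambda_e^{x_e}\prod_vf_v(b_v,b_v')$, where each $f_v$ is positive and $\max f_v\le\Gamma\min f_v$. Then the lazy single-wire Metropolis chain satisfies the canonical path bound with $\varrho=2\ell\Gamma^4$.

*Proof.* Let $\Delta$ be the set of wires on which $x$ and $y$ differ. At each gate, pair the incoming wires of $\Delta$ among themselves, and do the same with the outgoing wires. If one wire of each kind remains, pair those two. Each wire belongs to at most two pairs, so the pairs link $\Delta$ into paths and cycles. Flip the wires one component at a time, in order along that component. All choices follow a fixed rule depending only on $\Delta$.

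At any moment the flipped set $S$ splits at most two pairs. Put $z=x\oplus S$ and $z'=y\oplus S$. The wire factors of $(z,z')$ have the same product as those of $(x,y)$. At a gate where no pair is split, the two parities of $S$ are either both zero or equal to those of $\Delta$. At such a gate, $z$ and $z'$ have the same parity pairs as $x$ and $y$, possibly exchanged. Each of the at most two remaining gates costs a factor at most $\Gamma^2$. Thus

$$
\pi(x)\pi(y)\le\Gamma^4\,\pi(z)\pi(z').
$$

Fix a transition $(z_1,z_2)$, and let $z$ be its endpoint of smaller probability. Among the paths using this transition, $z'$ determines $(x,y)$. Indeed, $\Delta=z\oplus z'$ determines the order of the flips, and the transition then determines $S$. Summing over $z'$ bounds the load by $\Gamma^4\pi(z)$. Finally, $\pi(z_1)K(z_1,z_2)=\pi(z)/(2\ell)$. ∎

*Proof of Theorem 2.2, part 1.* Let $\widetilde Z=c_0\sum_x\prod_e\lambda_e^{x_e}\prod_vf_v$, with $f_v$ as in Algorithm 1. Group the labellings by the set $T$ of gates outside $D$ at which $b_v\neq b_v'$. The group $T=\emptyset$ contributes exactly $Z_D$.

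Each labelling in the group $T$ also occurs in (6) for $Z_{D\cup T}$. There it carries a factor $d_{v,1-b_v}/4^{k_v}\ge1/4$ in place of $\mu$ for each $v\in T$. By (5), the group contributes at most $(4\mu)^{|T|}Z_{D\cup T}\le(4\mu)^{|T|}Z_D$. Therefore

$$
Z_D\le\widetilde Z\le(1+4\mu)^NZ_D\le e^{\varepsilon/4}Z_D .
$$

With exact means in place of the $\hat f_s$, the output of Algorithm 1 telescopes to $\widetilde Z$. Since $1\le d_{v,0}/d_{v,1}\le3$, Lemma 4.1 applies at every stage with $\Gamma=3/\mu$, taking the factors not yet included to be $1$. All weights are rationals of polynomial bit length, so $\log(1/\pi_{\min})$ is polynomial. Each chain therefore reaches distance $\varepsilon/(16N\Gamma)$ in polynomial time.

The resulting relative bias of $\hat f_s$ is at most $\varepsilon/(16N)$. By Hoeffding's inequality, $O(\Gamma^2N^2\varepsilon^{-2}\log(2N/\delta))$ independent samples give total relative error at most $\varepsilon/(8N)$, except with probability $\delta/N$. When all $N$ estimates succeed, the output lies between $(1-\varepsilon/8)Z_D$ and $e^{3\varepsilon/8}Z_D\le(1+\varepsilon)Z_D$. ∎

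### 4.6 Hardness

*Proof of Theorem 2.2, part 2.* Approximating the maximum cut $\mathrm{mc}$ of a graph within any factor below $17/16$ is NP-hard [25]. A graph with $m$ edges has $\mathrm{mc}\ge m/2$. Hence there is an $\eta>0$ for which estimating $\mathrm{mc}$ within $\eta m$ is NP-hard. We reduce from this problem. We may assume that the graph has no isolated vertices, and so has at most $2m$ vertices.

**Step 1: a probabilistic formula.** Write $\mathsf V(A)=\sum_Bt_g(A,B)$ for the normalized variance of a Pauli string with support $A$. Run the backward experiment, and declare each input wire *good* independently with probability $1/3$. By (9),

$$
\mathsf V(A)=\Pr[F^-(A)\text{ activates }g\text{ and all its input wires are good}]. \tag{14}
$$

Call a gate and its outgoing wires good if all its selected wires are good, and *bad* otherwise. Goodness evolves forward in time as a Markov chain, the biased walk of [9, 14]. A $k$-qubit gate with $j$ good incoming wires is good with probability $a_j/a_k$.

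Equation (14) is a difference of two probabilities for this chain. The first is the probability that all of $A$ is good. The second is the same probability when $g$ is forced to be bad. We also note that $4^y$ is a martingale, where $y$ is the current number of good wires, since $1+a_k\cdot a_j/a_k=4^j$.

**Step 2: the circuit.** Fix a large integer $K$. Each vertex $v$ of the graph receives a register of $K\deg v$ qubits, and one gate acts on this register at the start. A probe qubit, numbered $0$, starts with the single-qubit gate $g$. Then, for each edge $e=\{v,v'\}$ in turn, take a new qubit $q_e$ and apply four gates:

1. a gate on $0$ and $q_e$;
2. a gate on $0$ and $K$ unused qubits of the register of $v$;
3. a gate on $q_e$ and $K$ unused qubits of the register of $v'$;
4. a gate on $0$ and $q_e$.

There are $1+m+2Km\le4Km$ qubits. We claim that

$$
2^{-10m}\le\mathsf V(\{0\})\cdot2^{K(2m-\mathrm{mc})}\le2^{3m}. \tag{15}
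$$

A register gate on $k$ qubits is good with probability $(2^k-1)/a_k=1/(2^k+1)$. These events are independent. The set of vertices with good registers therefore equals a given set $S$ with probability between $2^{-2m}$ and $1$ times $2^{-K\sum_{v\in S}\deg v}$.

Condition on $S$. The history $F^-(\{0\})$ can enter the four gates of an edge only through the probe wire leaving the fourth gate. To reach $g$, it must cross the gates of every edge. The probability in (14) is thus $\frac13\prod_ep_e$. Here $1/3$ accounts for the input of $g$, and $p_e$ is the probability of reaching the probe wire entering the first gate of $e$ without reaching a bad register or a bad input of $q_e$.

Suppose first that an endpoint of $e$ lies in $S$. With probability $1/5$, the fourth gate selects only the branch of that endpoint. With probability at least $3/4$, the gate on that branch includes the wire from the first gate in its selection. With probability $1/5$, the first gate selects only the probe. Hence $3/100\le p_e\le1$.

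Suppose instead that neither endpoint lies in $S$. One of the two middle gates must then select only the wire from the first gate. For each of them this has probability $3/a_{K+1}$, which lies between $\frac34\,4^{-K}$ and $4^{-K}$. The same choices as before, together with a union bound, give $\frac3{100}4^{-K}\le p_e\le2\cdot4^{-K}$.

If $m_S$ edges have no endpoint in $S$, then

$$
\sum_{v\in S}\deg v+2m_S=2m-\mathrm{cut}(S).
$$

The contribution of $S$ to (14) is therefore between $\frac13\,2^{-2m}(3/100)^m$ and $2^m$ times $2^{-K(2m-\mathrm{cut}(S))}$. There are at most $2^{2m}$ sets $S$, which proves (15).

**Step 3: the observable.** Some member of $\mathcal F$ has positive determinant. If it is a multiple of the identity, place it on all qubits except the probe, and place a non-scalar member of $\mathcal F$ on the probe. Then $\mathsf V$ is a known positive multiple of $\mathsf V(\{0\})$.

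Otherwise that member has the form $M=\beta(I+\vec s\cdot\vec\sigma)$ with $\beta\ne0$ and $r=|\vec s|^2\in(0,1)$. Add idle qubits to reach a total of $n$, and append one gate on all qubits except the probe. This leaves $\mathsf V(\{0\})$ unchanged. For $\mathcal M=M^{\otimes n}$,

$$
\beta^{-2n}\,\mathsf V=\sum_{A\ne\emptyset}r^{|A|}\,\mathsf V(A).
$$

If $A\not\subseteq\{0\}$, the event in (14) requires the appended gate to be good. By (1), this has probability at most $\mathbb E[4^y]/4^{n-1}=4\cdot2^{-n}$. All such terms together contribute at most $4\big((1+r)/2\big)^n$.

By (15), $\mathsf V(\{0\})\ge2^{-12Km}$. Choose $n=c_1Km$, with a large integer $c_1$ depending only on $r$. The extra terms are then at most $r\,\mathsf V(\{0\})$. In both cases, $\mathsf V$ determines $\mathsf V(\{0\})$ within a factor $2$.

**Step 4: two-qubit gates.** Replace each gate on $k\ge3$ qubits by $L$ sweeps of two-qubit gates on $(1,2),(2,3),\dots,(k-1,k)$. Let $y$ now count the good wires among these $k$ qubits, starting from $y=j$.

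Call a gate *mixed* if exactly one of its incoming wires is good. It raises $y$ by one with probability $1/5$, and lowers it by one otherwise. If $\tau$ counts the mixed gates so far, then $2^y(5/4)^\tau$ is a martingale. The states $y=0$ and $y=k$ are absorbing, and every sweep that starts in another state contains a mixed gate. The probability $\xi$ of not being absorbed after $L$ sweeps is therefore at most $2^k(4/5)^L$.

Since $\mathbb E[4^y-1]=a_j$, the final state satisfies

$$
\Pr[y=k]\le a_j/a_k\le\Pr[y=k]+\xi .
$$

The sweeps thus reproduce the transition of the original gate within total variation distance $\xi$. By Step 1, all the replacements together change each $\mathsf V(A)$ by at most $2N2^n(4/5)^L$, where $N$ is the original number of gates. There are $2^n$ sets $A$, and $\mathsf V(\{0\})\ge2^{-O(n)}$. Some $L=O(n)$ therefore changes $\mathsf V$ by at most a factor $2$.

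The final circuit has polynomial size and $n\le c_2Km$ qubits, where $c_2$ depends only on $\mathcal F$. By (15), an estimate of $\mathsf V$ within a factor $2^{cn}$ determines $\mathrm{mc}$ within

$$
\frac{cn+10m+2}K\le\Big(c\,c_2+\frac{12}K\Big)m .
$$

This is at most $\eta m$ for $K\ge24/\eta$ and $c=\eta/(2c_2)$. ∎
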